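# THE COST OF A THIRD LJUSTERNIK-SCHNIRELMANN CRITICAL VECTOR WHEN MANY ARE KNOWN TO EXIST

Claude

*Autonomous unpublished manuscript*

**Abstract.** — Let $g$ be an even, strictly convex functional with a strongly continuous, 1-Lipschitz gradient on an infinite-dimensional separable Hilbert space, and let $L$ be a given subspace of dimension $m$. On the unit sphere $S$ there are at least $m$ pairs of critical vectors at levels not below $\min_{L\cap S}g$. We study the worst-case number of evaluations of $g$ and $g'$ needed to construct well separated pairs at such levels, with residual $\varepsilon$. Two pairs need $O(\varepsilon^{-4})$ evaluations. Three pairs need $\exp(\Theta(\varepsilon^{-2}))$ for deterministic methods, however large $m\ge3$ is. Randomized methods need as many if $m\le\exp(c\varepsilon^{-2})$, but only $O(\varepsilon^{-2})$ if $m\ge\exp(C\varepsilon^{-2})$.

**Résumé.** — Pour une fonctionnelle paire strictement convexe, à gradient fortement continu et lipschitzien, un sous-espace $L$ de dimension $m$ garantit $m$ paires de vecteurs critiques de niveau au moins $\min_{L\cap S}g$. On en approche deux à coût polynomial. En dimension infinie et dans le pire des cas, la troisième a un coût exponentiel pour toute méthode déterministe, quel que soit $m\geq3$, et pour toute méthode aléatoire tant que $m\le\exp(c\varepsilon^{-2})$.

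## 1. INTRODUCTION

The solutions of the nonlinear eigenvalue problem

$$g'(x)=\mu x,\qquad \|x\|=1, \tag{1.1}$$

are the critical vectors of the functional $g$ on the unit sphere $S$ of a Hilbert space $H$. For even $g$, the Ljusternik-Schnirelmann theory produces them in abundance. Under the usual compactness assumptions, a subspace $L$ of dimension $m$ accounts for at least $m$ pairs $\pm x$ of solutions with

$$g(x)\ge \min_{L\cap S}g \tag{1.2}$$

(see S. Fučík, J. Nečas, J. Souček and V. Souček [6]).

J. Nečas [13], and A. Kratochvíl and J. Nečas [10], set out to make this theory constructive. In [10] a normalized gradient iteration is applied to every point of a symmetric set such as $L\cap S$. Under a gap assumption, some orbit approaches the required critical level. The cost of finding that orbit is not discussed. An iteration of the same form is now a standard method for tensor eigenvectors (T. G. Kolda and J. R. Mayo [9]).

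The dimension-free cost of one stationary point is of order $\varepsilon^{-2}$ (Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford [3]). Bisection between gradient trajectories was proposed for mountain passes by V. Barutello and S. Terracini [1]. Lower bounds are known for Brouwer fixed points (M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis [7]) and for the Borsuk-Ulam theorem with sphere and target of equal dimension (A. Deligkas, A. Filos-Ratsikas and A. Hollender [4]). M. Bernasconi, M. Castiglioni, A. Celli and A. Hollender [2] recently obtained an exponential lower bound for min-max problems.

In these problems the existence theorem promises one solution. The Ljusternik-Schnirelmann theorem promises as many as we please, and one may hope that three solutions are easy to find when a million are present.

In this paper we show that this hope fails, and we determine, on a logarithmic scale, how large the surplus must be before it helps. We take the functionals of [10] on an infinite-dimensional space, and ask for well separated solutions of (1.1) with residual at most a small $\varepsilon$, subject to (1.2). The worst-case number of evaluations of $g$ and $g'$ is as follows (corollary 5.1).

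| pairs sought | $m=\dim L$ | deterministic | randomized |
|---|---|---|---|
| two | $m\ge2$ | $O(\varepsilon^{-4})$ | $O(\varepsilon^{-4})$ |
| three | $3\le m\le e^{c/\varepsilon^2}$ | $e^{\Theta(1/\varepsilon^2)}$ | $e^{\Theta(1/\varepsilon^2)}$ |
| three | $m\ge e^{C/\varepsilon^2}$ | $e^{\Theta(1/\varepsilon^2)}$ | $O(\varepsilon^{-2})$ |

The deterministic entry for three pairs holds for every $m\ge3$. All the upper bounds are attained with the iteration of [10]. The lower bounds apply to arbitrary methods, gradient or not, and they persist if (1.2) is relaxed by a fixed small constant. Some condition on the level is indispensable, since the residual tends to zero along every sequence in $S$ converging weakly to zero.

The upper bounds are proved in section 2. In section 3 we show that a zero of an odd mapping $S^{m-1}\to\mathbb R^2$ can be hard to find even when $m$ is far larger than the Borsuk-Ulam theorem requires. Sections 4 and 5 convert any such mapping into an admissible functional, with constants independent of $m$.

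## 2. ITERATIVE CONSTRUCTION OF SEVERAL CRITICAL VECTORS

Throughout, $H$ is a real separable Hilbert space. We call $g$ *admissible* if it is even and Fréchet differentiable, $g(0)=0$, the mapping $g'$ takes weakly convergent sequences to convergent ones, and

$$0<(g'(x+h)-g'(x),h)\le\|h\|^2\qquad(h\ne0). \tag{2.1}$$

These are the assumptions of [10] with $M=1$. They imply that $g$ is convex, $g'$ is 1-Lipschitz, $g'(0)=0$, and $0\le g\le\frac12$ on $S$. For $x\in S$ put

$$r(x)=\|g'(x)-(g'(x),x)x\|,\qquad \varphi(x)=\frac{x+\frac12g'(x)}{\|x+\frac12g'(x)\|}.$$

We say that $x$ is *$\varepsilon$-critical* if $r(x)\le\varepsilon$. Set

$$\delta=\sqrt\varepsilon/20,\qquad T=\lceil9\varepsilon^{-2}\rceil .$$

**Problem $P_k$.** Given $\varepsilon$ and a subspace $L$ of dimension $m\ge k$, find $\varepsilon$-critical vectors $x_1,\dots,x_k$ satisfying (1.2) and $\|x_i\pm x_j\|\ge\delta$ for $i\ne j$.

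The separation prevents one critical vector from being counted repeatedly. A *method* successively chooses points of $H$ and receives the values of $g$ and $g'$ there. Only these evaluations are counted. A randomized method must succeed with probability at least $2/3$ for each admissible $g$, and all its choices are assumed measurable. Unless otherwise stated, $c$ and $C$ denote positive absolute constants.

LEMMA 2.1: *The mapping $\varphi$ is odd and $\frac32$-Lipschitz, the function $r$ is 3-Lipschitz, and*

$$\tfrac13r(x)\le\|\varphi(x)-x\|\le\tfrac12r(x),\qquad g(\varphi(x))-g(x)\ge2\|\varphi(x)-x\|^2. \tag{2.2}$$

*One of the vectors $x,\varphi(x),\dots,\varphi^T(x)$ is $\varepsilon/2$-critical.*

*Proof:* The number $\lambda=\|x+\frac12g'(x)\|$ lies in $[1,\frac32]$. Radial projection onto $S$ is 1-Lipschitz outside the unit ball, which gives the Lipschitz constant of $\varphi$. That of $r$ follows from $\|g'\|\le1$ on $S$.

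The angle between $x$ and $\varphi(x)$ is acute, with sine $r(x)/2\lambda$ and tangent at most $r(x)/2$. This gives the first two inequalities. Since $g'(x)=2(\lambda\varphi(x)-x)$, convexity yields

$$g(\varphi(x))-g(x)\ge(g'(x),\varphi(x)-x)=(\lambda+1)\|\varphi(x)-x\|^2.$$

Finally, a step from a vector with $r>\varepsilon/2$ raises $g$ by more than $\varepsilon^2/18$, and $g$ can rise by at most $\frac12$ in all.

LEMMA 2.2: *Let $k\geq2$, $\varepsilon\le(20k)^{-2}$, and let $z_1,\dots,z_{k-1}$ be $\varepsilon$-critical. Let $x_0,\dots,x_q$ be consecutive iterates of $\varphi$. Suppose that each $\varepsilon/2$-critical vector among $x_0,\dots,x_{q-1}$ is within $2\delta$ of some $\pm z_j$. Then, for $z\in\{\pm z_1,\dots,\pm z_{k-1}\}$, we cannot have both $\|x_0-z\|\le2\delta$ and $\|x_q+z\|\le2\delta$.*

*Proof:* Suppose that both inequalities hold. For $x\in S$ we have

$$|g(x)-g(z)|\le\varepsilon\|x-z\|+\tfrac12\|x-z\|^2.$$

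As $g$ is even and $\varepsilon\le\delta$, it follows that $g(x_q)-g(x_0)\le8\delta^2$.

By (2.2), a step from a vector with $r>\varepsilon/2$ raises $g$ by at least $\varepsilon/3$ times its length. These steps therefore have total length at most $24\delta^2/\varepsilon<0.1$. Every other step lies in a ball of radius $3\delta$ about some $\pm z_j$. The projection of the polygon $x_0\dots x_q$ onto the line $\mathbb Rz$ has length at least $2-4\delta$. Hence $2-4\delta\le0.1+12(k-1)\delta$, which is false.

THEOREM 2.1: *Let $2\le k\le m$ and $\varepsilon\le(20k)^{-2}$. A deterministic method solves $P_k$ with at most $\exp(Ck\varepsilon^{-2})$ evaluations. For $k=2$, $C\varepsilon^{-4}$ evaluations suffice.*

*Proof:* Choose $L_0\subset L$ of dimension $k$. By (2.2), all iterates of vectors of $L_0\cap S$ satisfy (1.2).

Take a net in $L_0\cap S$ of mesh $\frac\varepsilon6(\frac23)^T$, with at most $\exp(Ck\varepsilon^{-2})$ points, and iterate each point $T$ times. Among the $\varepsilon$-critical vectors so obtained, select a maximal family $z_1,z_2,\dots$ with $\|z_i\pm z_j\|\ge\delta$.

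Suppose that the family has fewer than $k$ members. Repeating some, we denote them by $z_1,\dots,z_{k-1}$. By lemma 2.1, every $\varepsilon/2$-critical iterate $\varphi^i(x)$, with $x\in L_0\cap S$ and $i\le T$, is within $\varepsilon/6$ of a computed $\varepsilon$-critical vector. It is therefore within $2\delta$ of some $\pm z_j$. Thus the closed sets

$$B_j=\{x\in L_0\cap S;\ \|\varphi^i(x)-z_j\|\le2\delta\text{ for some }i\le T\},$$

together with the sets $-B_j$, cover $L_0\cap S$. By lemma 2.2, $B_j\cap(-B_j)=\emptyset$. The functions $\operatorname{dist}(x,B_j)-\operatorname{dist}(x,-B_j)$ then define an odd mapping $S^{k-1}\to\mathbb R^{k-1}$ without zeros. This contradicts the Borsuk-Ulam theorem.

For $k=2$ we use bisection, in the spirit of [1]. Let $\pi(x)$ be the first $\varepsilon/2$-critical iterate of $x$. Fix $x^*\in L_0\cap S$ and put $z=\pi(x^*)$. We stop as soon as a tested $x$ satisfies $\|\pi(x)\pm z\|\ge\delta$ for both signs. Otherwise we bisect a half circle from $x^*$ to $-x^*$, keeping endpoints $x,x'$ with $\|\pi(x)-z\|<\delta$ and $\|\pi(x')+z\|<\delta$.

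After $CT$ bisections we would have $\|x-x'\|\le\delta(\frac23)^T$. Write $\pi(x)=\varphi^p(x)$ and $\pi(x')=\varphi^q(x')$, where by symmetry $p\le q$. The iterates $\varphi^p(x'),\dots,\varphi^q(x')$ contradict lemma 2.2. Hence we stop earlier, after at most $CT^2$ evaluations.

THEOREM 2.2: *Let $k\ge2$, $\varepsilon\le1$ and $m\ge\max\{k,\exp(C\varepsilon^{-2})\log k\}$. Choose $k$ independent uniform points of $L\cap S$, and iterate each until it becomes $\varepsilon$-critical. With probability at least $0.99$ this solves $P_k$, using at most $k(T+1)$ evaluations.*

*Proof:* For fixed $z\in S$ and $i\le T$, the function $x\mapsto(\varphi^i(x),z)$ is odd and $(\frac32)^T$-Lipschitz on $L\cap S$. Lévy's inequality [12] states that a $\Lambda$-Lipschitz function on $S^{m-1}$ with median zero exceeds $\frac12$ in modulus with probability at most $2\exp(-cm/\Lambda^2)$.

Condition on one output $z$, and apply this to the iterates of another starting point. We find that all the outputs satisfy $|(x_i,x_j)|\le\frac12$ for $i\neq j$, except with probability at most

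$$k^2(T+1)\exp\big(-cm(4/9)^T\big).$$

This is at most $0.01$ if $C$ is large.

## 3. ZEROS OF ODD MAPPINGS INTO THE PLANE

Let $\Sigma$ be the unit sphere of $\mathbb R^m$, $m\ge3$, and let $N\ge3$ be an integer. Every continuous odd mapping $F:\Sigma\to\mathbb C$ has a zero. A *search* successively chooses $\theta_1,\dots,\theta_{N-1}\in\Sigma$. After each choice it receives the restriction of $F$ to the cap $\{|\theta-\theta_j|\le N^{-7}\}$. It then outputs a point $\theta_N$. We say that it *fails* if $F$ is $CN^6$-Lipschitz and $|F(\theta_N)|=1$, where $C$ is the absolute constant furnished by the proof below.

THEOREM 3.1: *(i) If $m\le N$, there is a random continuous odd mapping $F$ on which every search fails with probability at least $1-2/N$.*

*(ii) For every $m\geq 3$, every deterministic search fails on some continuous odd mapping $F$.*

Hiding a zero at the end of a long path goes back to [7], and chains of random directions revealed one at a time are used in [3]. Here the path must depend in an odd way on $\theta\in\Sigma$, and we cannot keep it from degenerating or crossing itself. We use parallel transport, for which such degeneracies are harmless.

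*Proof:* Put $b=N^{-3}$. On $\mathbb C$ consider the 1-form $\alpha=\chi_0(|z|/b)\,d\arg z$, where $\chi_0$ is a fixed smooth function equal to 0 on $[0,\frac12]$ and to 1 on $[1,\infty)$. Let $I(p,q)$ be the integral of $\alpha$ over the segment from $p$ to $q$. Then $I(-p,-q)=I(p,q)$.

We have $|\alpha|\le C/b$ and $|d\alpha|\le C/b^2$. Moreover $d\alpha$ vanishes outside the disc $|z|\le b$, which meets any segment in length at most $2b$. By Stokes' formula, $I$ is $C/b$-Lipschitz.

Given real linear mappings $A_1,\dots,A_N:\mathbb R^m\to\mathbb C$, define

$$F_j(\theta)=\frac{A_j\theta}{\max(|A_j\theta|,b)}\,\exp\Big(-i\sum_{l=1}^{j-1}I(A_l\theta,A_{l+1}\theta)\Big),\qquad F=F_N.$$

These mappings are odd and continuous. If all $\|A_l\|\le N^2$, then $F$ is $CN^6$-Lipschitz. Since $\alpha=d\arg z$ outside the disc,

$$F_{l+1}(\theta)=F_l(\theta)\quad\text{if}\quad\operatorname{dist}\big(0,[A_l\theta,A_{l+1}\theta]\big)\ge b. \tag{3.1}$$

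(i) Let the $A_l$ be independent $2\times m$ matrices with independent standard normal entries. Consider the *modified run* in which the $j$-th question is answered with $F_j$ instead of $F$. In this run $\theta_j$ depends only on $A_1,\dots,A_{j-1}$ and on the random choices of the search. Hence $A_j\theta_j,\dots,A_N\theta_j$ are independent standard normal vectors of the plane.

For two such vectors $p,q$, the vectors $p+q$ and $p-q$ are independent. The distance from 0 to the line through $p$ and $q$ is therefore the modulus of a centred normal variable of variance $\frac12$. It is less than $2b$ with probability at most $4b/\sqrt\pi$. Also, the squared Hilbert-Schmidt norm of $A_l$ has mean $2m\le2N$. Summing the exceptional probabilities, we find that with probability at least $1-2/N$,

$$\begin{gathered}\operatorname{dist}\big(0,[A_l\theta_j,A_{l+1}\theta_j]\big)\ge2b\quad(1\le j\le l<N),\\ |A_N\theta_N|\ge b,\qquad\|A_l\|\le N^2\quad(1\le l\le N).\end{gathered} \tag{3.2}$$

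On this event, each $A_l\theta$ differs from $A_l\theta_j$ by at most $N^{-5}\le b$ on the cap about $\theta_j$. Thus (3.1) gives $F=F_j$ on that cap. By induction on $j$, the true run coincides with the modified run, and the search fails.

(ii) In the modified run, take $A_j=\tilde A_jP_j$. Here the $\tilde A_j$ are independent normal matrices as above, and $P_j$ is the orthogonal projection onto the span of $\theta_1,\dots,\theta_j$. The point $\theta_j$ and the projection $P_j$ depend only on $\tilde A_1,\dots,\tilde A_{j-1}$. For $l\ge j$ we have $A_l\theta_j=\tilde A_l\theta_j$, and the squared Hilbert-Schmidt norm of $A_l$ has mean at most $2N$, whatever $m$ is.

Hence (3.2) holds for some realization. Fix it. The search is deterministic, so its true run on the resulting $F$ is the modified run, and it fails.

## 4. AN AUXILIARY FUNCTIONAL

We now construct a functional whose gradient is not small between the level of a great sphere and that of an exponentially stretched copy of this sphere. It does not depend on $F$.

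Let $\eta=1/100$. Let $\rho\in(0,\frac1{10})$ be a small absolute constant, to be fixed in lemma 4.3. The constants implied by $O(\cdot)$ in this section are independent of $\rho$, whereas $C$ may depend on $\rho$. The integer $n$ is assumed larger than a constant independent of $m$. Put

$$R=\sqrt n/\rho,\qquad t_0=\tfrac12\log(1/\rho),\qquad Z=[t_0,n]\times\Sigma.$$

For $z=(t,\theta)\in Z$ write $s=e^{-t}$, so that $s^2\le\rho$, and similarly for $z'$. Set

$$Q_\pm=Q_\pm(z,z')=s^2+s'^2+|\theta\mp\theta'|^2.$$

For $\xi\perp\theta$, let $\partial_\xi$ denote differentiation in $\theta$ along $\xi$.

LEMMA 4.1: *There are $d\le Cm^2n^3$ and a smooth mapping $\psi:Z\to\mathbb R^d$, odd in $\theta$, such that $\iota(z)=(R\theta,\psi(z))\in E=\mathbb R^m\oplus\mathbb R^d$ satisfies*

$$2t\le\|\psi(z)\|^2\le2t+1,\qquad\|\partial_t\iota\|\le2,\qquad\|\partial_\xi\iota\|\le|\xi|(R+2/s), \tag{4.1}$$

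$$(\partial_t\iota(z),\iota(z'))=2s^2/Q_++O(\rho)\qquad\text{if }|\theta-\theta'|\le1, \tag{4.2}$$

$$(\partial_\xi\iota(z),\iota(z'))=(R^2+2/Q_++2/Q_-)\,\xi\cdot\theta'+O(\rho|\xi|/s), \tag{4.3}$$

$$|\theta-\theta'|\le e^{-n/5}\qquad\text{if }t,t'\ge n/2\text{ and }\|\iota(z)-\iota(z')\|\le\sqrt n. \tag{4.4}$$

*Proof:* We use an odd version of the logarithmic kernel of hyperbolic space (cf. J. Faraut and K. Harzallah [5]):

$$K(z,z')=\log\frac{Q_-}{Q_+}=2\int_0^\infty e^{-\lambda(1+s^2)}e^{-\lambda(1+s'^2)}\sinh(2\lambda\,\theta\cdot\theta')\,\frac{d\lambda}\lambda .$$

It is smooth. It is positive semidefinite, because the Taylor coefficients of $\sinh$ are nonnegative. Hence $K(z,z')=(\psi_0(z),\psi_0(z'))$ for a smooth mapping $\psi_0$ into a Hilbert space, and $\psi_0$ is odd in $\theta$ because $K$ is. Direct computation gives

$$K(z,z)=2t+\log(2+s^2),\qquad\partial_tK=\frac{2s^2}{Q_+}-\frac{2s^2}{Q_-},\qquad\partial_\xi K=\Big(\frac2{Q_+}+\frac2{Q_-}\Big)\xi\cdot\theta',$$

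$$\|\partial_t\psi_0\|^2\le1,\qquad\|\partial_\xi\psi_0\|^2\le2|\xi|^2/s^2 .$$

Let $X$ be the set of all vectors $\psi_0(z)$, $\partial_t\psi_0(z)$ and $s\,\partial_\xi\psi_0(z)$, with $z\in Z$ and $|\xi|\le1$. We shall find a linear mapping $\Pi$ into $\mathbb R^d$ which changes inner products on $X$ by at most $\rho$. Then $\psi=\Pi\psi_0$ satisfies (4.1)–(4.3); for (4.2), note that $Q_-\ge3$ and $s^2\le\rho$. Under the hypothesis of (4.4),

$$n\ge\|\psi(z)-\psi(z')\|^2\ge2n+4\log|\theta-\theta'|-4,$$

which gives its conclusion.

It remains to find $\Pi$. The vectors of $X$ have norm at most $\sqrt{3n}$. The derivatives of $K$ of order at most four with respect to $t,t'$ and $\theta\cdot\theta'$ are bounded by $e^{Cn}$. So these vectors are $e^{Cn}$-Lipschitz functions of $(t,\theta,\xi)$. Consequently, for $0<\tau<1$, the set $X$ has a $\tau$-net with at most $(e^{Cn}/\tau)^{2m+1}$ points.

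First project orthogonally onto the span of a $\frac12\sqrt\rho$-net. This span has dimension $d_1\le e^{Cmn}$, and inner products on $X$ change by at most $\rho/4$. Next take a net of mesh $\rho/(Cnd_1)$ in the projected set, and adjoin an orthonormal basis of the span. This gives at most $e^{Cm^2n}$ vectors.

The Johnson-Lindenstrauss lemma [8] states that any $M\geq2$ vectors can be mapped linearly into dimension $C\kappa^{-2}\log M$, with each inner product $(p,q)$ changed by at most $\kappa\|p\|\|q\|$, where $0<\kappa<1$. Apply it with $\kappa=\rho/(12n)$. The resulting mapping has norm at most $2\sqrt{d_1}$, by its action on the basis. The estimate therefore passes from the net to the whole projected set, with total error at most $\rho$.

We next regularize a maximum, in the manner of J.-M. Lasry and P.-L. Lions [11]. For a probability measure $\nu$ on $Z$, put

$$\bar\nu=\int\iota\,d\nu,\qquad\operatorname{Var}\nu=\int\|\iota-\bar\nu\|^2d\nu.$$

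For a nonempty compact set $A\subset Z$ and $w\in E$, define

$$h_A(w)=\max_{\operatorname{supp}\nu\subset A}\Big[\eta\int t\,d\nu-\|w-\bar\nu\|^2-\tfrac12\operatorname{Var}\nu\Big]. \tag{4.5}$$

Taking Dirac measures, and using $\int\|w-\iota\|^2d\nu=\|w-\bar\nu\|^2+\operatorname{Var}\nu$, we obtain

$$\max_{z\in A}\big[\eta t-\|w-\iota(z)\|^2\big]\le h_A(w)\le\max_{z\in A}\big[\eta t-\tfrac12\|w-\iota(z)\|^2\big]. \tag{4.6}$$

LEMMA 4.2: *Let $\nu$ be a maximizer in (4.5), and put $v=2w-\bar\nu$.*

*(i) Every point of $\operatorname{supp}\nu$ maximizes $\Psi(z)=\eta t-\frac12\|v-\iota(z)\|^2$ on $A$.*

*(ii) The vector $\bar\nu$ is a 2-Lipschitz function of $w$, and $h_A'(w)=2(\bar\nu-w)$.*

*(iii) If $h_A(w)\ge-\eta n$, then $\|w-\bar\nu\|^2\le2\eta n$, and $\|w-\iota(z)\|\le\frac12\sqrt n$ on $\operatorname{supp}\nu$.*

*Proof:* The bracket in (4.5) equals

$$\int\big(\eta t-\tfrac12\|\iota\|^2\big)d\nu+2(w,\bar\nu)-\tfrac12\|\bar\nu\|^2-\|w\|^2 .$$

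Its first variation in $\nu$ is $\Psi$ up to a constant, which proves (i).

Let $\nu_1$ be a maximizer for $w_1$. Adding the two variational inequalities gives

$$\|\bar\nu-\bar\nu_1\|^2\le2(w-w_1,\bar\nu-\bar\nu_1).$$

Thus $\bar\nu$ is unique and 2-Lipschitz. The convex function $h_A(w)+\|w\|^2$ has the continuous subgradient $2\bar\nu$, and (ii) follows.

The first estimate of (iii) is read off from (4.5). On $\operatorname{supp}\nu$ the function $\Psi$ equals its mean, which is $h_A(w)-\|w-\bar\nu\|^2\ge-3\eta n$. Hence $\|v-\iota(z)\|^2\le8\eta n$ there. Since $\|v-w\|=\|w-\bar\nu\|$, we get $\|w-\iota(z)\|\le\sqrt{18\eta n}\le\frac12\sqrt n$.

For $u\in E$ put

$$U_A(u)=\frac{h_A(Ru)}{\eta n},\qquad U=U_Z.$$

On the ball $\|u\|\le2$, the function $U_A$, its gradient, and the Lipschitz constant of its gradient are bounded by $CR^2/n\le C$. The function $U$ is even, and $U\le1$. By (4.1) and (4.6),

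$$|U(u)|\le C/n\qquad\text{for }u\in\Sigma\times\{0\}. \tag{4.7}$$

We write $\nabla_S$ for the gradient along a unit sphere.

LEMMA 4.3: *If $\rho$ is small enough, then*

$$\|\nabla_SU(u)\|\ge n^{-1/2}\qquad\text{whenever }\|u\|=1\text{ and }-1\le U(u)\le0.9 .$$

*Proof:* Suppose that $U(u)\ge-1$ and $\|\nabla_SU(u)\|<n^{-1/2}$. We shall show that $U(u)>0.9$.

Put $w=Ru$, let $\nu$ be a maximizer, and write $\bar\nu=\lambda w+q$ with $q\perp w$. Then $\nabla_SU(u)=2Rq/(\eta n)$, so $\|q\|\le\rho$. By lemma 4.2 (iii), $|\lambda-1|\le\rho$. Therefore

$$v=(1+O(\rho))\,\bar\nu+q_1,\qquad\|q_1\|=O(\rho).$$

Let $D$ be the diameter of the projection of $\operatorname{supp}\nu$ onto $\Sigma$. The same lemma gives $RD\le\sqrt n$, so $D\le\rho$.

Put

$$V(z)=\int\frac{2s^2}{Q_+(z,z')}\,d\nu(z').$$

At a point $z\in\operatorname{supp}\nu$, (4.1) and (4.2) give $\partial_t\Psi=V(z)-1+\eta+O(\rho)$. As $z$ maximizes $\Psi$, for small $\rho$ we obtain

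$$V(z)\ge0.98\quad\text{if }t>t_0,\qquad V(z)\le0.995\quad\text{if }t<n. \tag{4.8}$$

Similarly, $\partial_\xi\Psi=0$, together with (4.1) and (4.3), gives

$$\int(R^2+2/Q_++2/Q_-)\,\xi\cdot\theta'\,d\nu(z')=O\big(\rho|\xi|(R+1/s)\big). \tag{4.9}$$

Let $s_{\max}$ be the largest value of $s$ on $\operatorname{supp}\nu$. We claim that

$$D=O(\rho)\,s_{\max}. \tag{4.10}$$

We may assume $D>0$. Choose $z_1,z_2\in\operatorname{supp}\nu$ with $|\theta_1-\theta_2|=D$, and put

$$\kappa=\theta_1\cdot\theta_2=1-D^2/2,\qquad\xi_1=\theta_2-\kappa\theta_1,\qquad\xi_2=\theta_1-\kappa\theta_2.$$

Then $\xi_i\perp\theta_i$ and $|\xi_i|\le D$. On $\operatorname{supp}\nu$ we have $\kappa\le\theta_i\cdot\theta'\le1$. Hence

$$\xi_i\cdot\theta'\ge0,\qquad(\xi_1+\xi_2)\cdot\theta'\ge2\kappa(1-\kappa)\ge D^2/2 .$$

After interchanging the indices if necessary, the set $W=\{z';\ \xi_1\cdot\theta'\ge D^2/4\}$ has measure at least $\frac12$. We apply (4.9) at $z_1$ with $\xi=\xi_1$. The integrand is nonnegative.

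If $s_1\ge1/R$, this gives $R^2D^2/8\le O(\rho)DR$, and (4.10) follows.

If $s_1<1/R$, let $z_*$ be a point of $\operatorname{supp}\nu$ at which $s$ is least. Both $z_1$ and $z_*$ have $t>t_0$. Put

$$W_*=\{z';\ Q_+(z_*,z')\le4s_*^2\}.$$

The integrand of $V(z_*)$ is at most 1 on $\operatorname{supp}\nu$, and less than $\frac12$ outside $W_*$. By (4.8), $\nu(W_*)\ge0.96$.

The integrand of $V(z_1)$ is at most 2. By (4.8) again, it is at least $0.9$ at some point $z'\in W_*$, so that $|\theta_1-\theta'|\le2s_1$. Since $s_*\le s_1$, every $z''\in W_*$ satisfies $s''\le2s_1$ and $|\theta_1-\theta''|\le6s_1$. Thus $Q_+(z_1,z'')\le41s_1^2$ on $W_*$. As $\nu(W\cap W_*)\ge0.46$, (4.9) yields

$$0.46\cdot\frac2{41s_1^2}\cdot\frac{D^2}4\le O(\rho)\frac D{s_1}.$$

This proves (4.10) in the second case.

Now consider a point of $\operatorname{supp}\nu$ with $s=s_{\max}$. There

$$V\ge\frac{2s_{\max}^2}{2s_{\max}^2+D^2}\ge1-O(\rho^2).$$

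For small $\rho$, (4.8) forces $t=n$ at this point, and hence on all of $\operatorname{supp}\nu$. We also have $D\le e^{-n}$, so (4.1) gives $\operatorname{Var}\nu=O(1)$. Therefore

$$\lambda^2R^2+\|q\|^2=\|\bar\nu\|^2=R^2+2n+O(1),$$

and $|\lambda-1|\le3n/R^2$. Finally, (4.5) gives

$$h_Z(w)\ge\eta n-9\rho^2n-O(1)>0.9\,\eta n$$

for small $\rho$ and large $n$. We fix $\rho$ accordingly.

## 5. THE COST OF THE THIRD CRITICAL VECTOR

THEOREM 5.1: *There is an absolute constant $\sigma_0>0$ with the following property. For every $\sigma\in(0,\sigma_0]$ there are $c,C,\varepsilon_0>0$, depending only on $\sigma$, for which the assertions below hold.*

*Let $0<\varepsilon\le\varepsilon_0$, $m\ge3$ and $Cm^2\varepsilon^{-6}\le\dim H\le\infty$, and let $L\subset H$ have dimension $m$. There are orthonormal vectors $e_1,e_2$ and a family $\mathcal F$ of admissible functionals such that $g\ge\frac14+\sigma_0$ on $L\cap S$ for all $g\in\mathcal F$. Call $x\in S$ new if*

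$$r(x)\le\varepsilon,\qquad g(x)\ge\tfrac14+\sigma,\qquad\operatorname{dist}(x,\{\pm e_1,\pm e_2\})>C\varepsilon .$$

*Consider methods which may depend on $\mathcal F$, make at most $\exp(c\varepsilon^{-2})$ evaluations, and output one vector.*

*(i) For every deterministic method there is $g\in\mathcal F$ for which the output is not new.*

*(ii) If $m\le\exp(c\varepsilon^{-2})$, then for every randomized method there is $g\in\mathcal F$ for which the output is new with probability at most $\exp(-c\varepsilon^{-2})$.*

*Proof:* We associate a functional with each continuous odd mapping $F:\Sigma\to\mathbb C$. The integer $n$ of section 4 will be chosen in step 4.

*Step 1. Transfer of $F$ to the unit sphere of $E$.* For $\omega\in\{1,i,-1,-i\}$ put

$$\Lambda_\omega=\{\theta\in\Sigma;\ \operatorname{Re}(\bar\omega F(\theta))\ge|\operatorname{Im}(\bar\omega F(\theta))|\},\qquad U_\omega=U_{[n/2,n]\times\Lambda_\omega}.$$

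These closed sets cover $\Sigma$, and $\Lambda_{-\omega}=-\Lambda_\omega$. They are nonempty because $F$ has a zero.

Fix a smooth function $\zeta:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$. Fix a smooth odd mapping $\mathcal N$ of $\mathbb C$ into the closed unit disc, with $\mathcal N(z)=z/|z|$ for $|z|\ge\frac12$. Define the odd mapping

$$\Phi(u)=\mathcal N\Big(\sum_\omega\omega\,\zeta(U_\omega(u))\Big).$$

Call a unit vector $u$ *exceptional* if $U_\omega(u)\ge-1$ and $U_{-\omega}(u)\ge-1$ for some $\omega$. The exceptional vectors form a closed set.

Suppose that $U(u)\ge\frac12$. By (4.6), some $z$ satisfies $\eta t-\frac12\|Ru-\iota(z)\|^2\ge\eta n/2$. Then $t\ge n/2$ and $\eta t-\|Ru-\iota(z)\|^2\ge0$. So $U_\omega(u)\ge0$ for some $\omega$. Consequently,

$$|\Phi|=1\quad\text{near each nonexceptional }u\text{ with }U(u)>\tfrac12. \tag{5.1}$$

Choose, measurably in $u$, a point of $[n/2,n]\times\Sigma$ whose image under $\iota$ is nearest to $Ru$. Let $\theta(u)$ be its second coordinate, and let $\Gamma(u)$ be the cap of radius $e^{-n/5}$ about $\theta(u)$. These do not depend on $F$.

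If $U_\omega(u)\ge-1$, lemma 4.2 (iii) and (4.4) show that any maximizing measure for $U_\omega(u)$ is carried by $[n/2,n]\times(\Lambda_\omega\cap\Gamma(u))$. This has two consequences.

(a) *The value and the derivative of $\Phi$ at $u$ are determined by the restriction of $F$ to $\Gamma(u)$.* To see this, replace $\Lambda_\omega$ by $\Lambda_\omega\cap\Gamma(u)$, omitting the corresponding term if this set is empty. If $U_\omega(u)>-1$, the value and the gradient of $U_\omega$ at $u$ are unchanged, by lemma 4.2 (ii). Otherwise $\zeta$ and $\zeta'$ vanish both before and after the replacement.

(b) *If $u$ is exceptional and $F$ is $M$-Lipschitz, then $|F(\theta(u))|\le4Me^{-n/5}$.* Indeed, $\Gamma(u)$ contains points $\theta\in\Lambda_\omega$ and $\theta'\in\Lambda_{-\omega}$, and $|F(\theta)|\le\sqrt2\,|F(\theta)-F(\theta')|$.

*Step 2. A function on the unit sphere of $H_0=E\oplus\mathbb C$.* Fix smooth functions with the following properties.

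- $B\ge0$ is radial on $\mathbb C$, $B(0)=\max B=1$, and $B(y)=0$ for $|y|\ge\frac18$.
- $\beta=0$ on $(-\infty,-1]$, $\beta'>0$ on $(-1,1]$, and $\beta(1)=1$.
- $\chi$ is nondecreasing, equal to 0 on $(-\infty,0.6]$ and to $\frac12$ on $[0.8,\infty)$.
- $P(y)=p(|y|^2)+p_1(|y|^2)(\operatorname{Re}y)^2$. Here $p=0$ on $[0,\frac1{16}]$, $p'>0$ on $(\frac1{16},1]$, and $p$ is affine on $[\frac9{16},1]$. The function $p_1$ is nondecreasing, equal to 0 on $[0,\frac49]$ and to 1 on $[\frac9{16},1]$.

Multiplying $p$ by a constant, we arrange that $p(1)\ge2$ and that $|\nabla P|>\max|\nabla B|$ for $\frac38\le|y|\le\frac58$.

Write a unit vector of $H_0$ as $x=(\sqrt{1-|y|^2}\,u,\ y)$ with $\|u\|=1$, and define

$$G(\tau,\phi,y)=P(y)+\beta(\tau)B(y-\chi(\tau)\phi),\qquad f(x)=G(U(u),\Phi(u),y).$$

For $|y|\ge\frac58$ we have $f=P(y)$, so the degeneracy of the coordinates at $|y|=1$ is harmless. The function $f$ is even and nonnegative. It is bounded in $C^{1,1}$ by an absolute constant, because $U$ and the $U_\omega$ are. By (4.7),

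$$f\ge\beta(-\tfrac12)>0\qquad\text{on }\Sigma\times\{0\}\times\{0\}. \tag{5.2}$$

Let $e_1=(0,1)$ and $e_2=(0,i)$ in $E\oplus\mathbb C$. For $|y|\ge\frac34$, $f$ is a constant plus a quadratic form. This form vanishes on $E$ and has the eigenvectors $e_1,e_2$, with fixed distinct positive eigenvalues. Therefore

$$\operatorname{dist}(x,\{\pm e_1,\pm e_2\})\le C\|\nabla_Sf(x)\|\qquad\text{if }|y|\ge\tfrac34. \tag{5.3}$$

*Step 3. The gradient elsewhere.* We show that for each $\sigma'>0$ there is $c_1>0$, depending only on $\sigma'$, such that

$$\|\nabla_Sf(x)\|\ge c_1n^{-1/2}\quad\text{if }|y|\le\tfrac34,\ f(x)\ge\sigma',\text{ and }u\text{ is not exceptional.} \tag{5.4}$$

Consider $G$ on the compact set

$$-1\le\tau\le1,\qquad|\phi|=1,\qquad|y|\le\tfrac34,\qquad G\ge\sigma'.$$

Suppose that $\nabla_yG=0$ at a point of this set, that is, $\nabla P=-\beta\nabla B$. If $\beta B=0$, then $\beta\nabla B=0$ because $B\ge0$. It would follow that $|y|\le\frac14$ and $G=0$, which is excluded. Hence $\tau>-1$ and $|y-\chi\phi|<\frac18$.

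If $\tau\ge0.8$, then $\frac38<|y|<\frac58$, where $|\nabla P|>|\beta\nabla B|$. So $\tau<0.8$. Moreover,

$$\partial_\tau G=\beta'B+\chi'\,\nabla P\cdot\phi>0 .$$

Indeed, $\nabla P=0$ if $|y|\le\frac14$. Otherwise $\nabla P$ is a positive multiple of $y$, and $|y-\chi\phi|<\frac18$ implies $y\cdot\phi>0$.

By compactness there is $c_0>0$ such that, on this set,

$$|\nabla_yG|\le c_0\quad\Longrightarrow\quad-1<\tau<0.8\ \text{ and }\ \partial_\tau G\ge c_0. \tag{5.5}$$

For $|y|<\frac23$, $G$ is invariant under simultaneous rotation of $\phi$ and $y$. For $|y|>\frac58$ it does not depend on $\phi$. Thus its derivative with respect to $\arg\phi$ is bounded by $|\nabla_yG|$.

Now let $x$ be as in (5.4), and take $\tau=\max(U(u),-1)$. If $U(u)<0.6$, then $\Phi$ does not enter $f$ near $x$, and we take $\phi=1$. Otherwise (5.1) applies, and we take $\phi=\Phi(u)$. In both cases $\nabla_yf=\nabla_yG$ and

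$$\|\nabla_uf-\partial_\tau G\,\nabla_SU\|\le C|\nabla_yG|.$$

Together with (5.5) and lemma 4.3, this gives

$$\|\nabla_uf\|+C|\nabla_yf|\ge c_0n^{-1/2}.$$

For $|y|\le\frac34$ the metric of the sphere is uniformly equivalent to the product metric in $(u,y)$. This proves (5.4).

*Step 4. The admissible functional.* The extension $\tilde f(x)=\|x\|^2f(x/\|x\|)$ has a $C_0$-Lipschitz gradient on $H_0$, with $C_0$ absolute. Put

$$g_0(x)=\tfrac14\|x\|^2+\frac{\tilde f(x)}{4C_0},\qquad\sigma_0=\frac{\beta(-\frac12)}{4C_0}.$$

The quantity $(g_0'(x+h)-g_0'(x),h)$ lies between $\frac14\|h\|^2$ and $\frac34\|h\|^2$.

Take $c_1$ from (5.4) with $\sigma'=4C_0\sigma$, and let

$$n=\big\lfloor(c_1/(9C_0\varepsilon))^2\big\rfloor.$$

This is large when $\varepsilon_0$ is small. Since $\dim H_0\le Cm^2n^3$, we may write $H=H_0\oplus H_1$ and identify $L$ with $\mathbb R^m\subset E$. Fix a compact, self-adjoint, positive and injective operator $J$ on $H_1$, with $\|J\|\le\frac18$. Define

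$$g_F(x_0+x_1)=g_0(x_0)+\tfrac12(Jx_1,x_1).$$

This functional is admissible. By (5.2), it is at least $\frac14+\sigma_0$ on $L\cap S$. Let $\mathcal F$ be the family of all $g_F$.

Suppose that $x=x_0+x_1\in S$ is $\varepsilon$-critical and $g_F(x)\ge\frac14+\sigma$. By homogeneity,

$$\mu=(g_F'(x),x)=2g_F(x)\ge\tfrac12.$$

Thus $\|(J-\mu)x_1\|\le\varepsilon$ implies $\|x_1\|\le3\varepsilon$. The vector $\hat x=x_0/\|x_0\|$ satisfies $g_0(\hat x)\ge g_F(x)$ and $\|g_0'(\hat x)-\mu\hat x\|\le2\varepsilon$. Consequently

$$f(\hat x)\ge4C_0\sigma,\qquad\|\nabla_Sf(\hat x)\|\le8C_0\varepsilon<c_1n^{-1/2}.$$

Choose the constant $C$ of the theorem large enough. Then (5.3) and (5.4) show that *if $x$ is new, the coordinate $u$ of $\hat x$ is defined and exceptional.*

*Step 5. Reduction to theorem 3.1.* Put $N=\lfloor e^{n/35}\rfloor$, so that $e^{-n/5}\le N^{-7}$. Choose $c$ so that $2\exp(c\varepsilon^{-2})\le N$.

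By (a), each evaluation of $g_F$ and $g_F'$ can be carried out with at most one question about $F$, at the point $\theta(u)$. When $u$ is undefined, the answer does not depend on $F$. A method therefore yields a search in the sense of section 3. Its output is $\theta(u)$, where $u$ is the coordinate belonging to the output of the method; if this coordinate is undefined, the search outputs an arbitrary point.

If the output of the method is new and $F$ is $CN^6$-Lipschitz, then (b) gives

$$|F(\theta(u))|\le4C/N<1.$$

So whenever the search fails, the output is not new. Assertion (i) follows from theorem 3.1 (ii). Assertion (ii) follows from theorem 3.1 (i) by averaging over $F$.

COROLLARY 5.1: *Let $H$ be infinite-dimensional and $\varepsilon$ sufficiently small. Let $N_{\rm det}(k,m)$ and $N_{\rm ran}(k,m)$ be the least worst-case numbers of evaluations with which deterministic and randomized methods solve $P_k$ for all admissible $g$. Then*

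$$N_{\rm det}(2,m)\le C\varepsilon^{-4}\qquad(m\ge2),$$

$$e^{c/\varepsilon^2}\le N_{\rm det}(3,m)\le e^{C/\varepsilon^2}\qquad(m\ge3),$$

$$e^{c/\varepsilon^2}\le N_{\rm ran}(3,m)\le e^{C/\varepsilon^2}\qquad(3\le m\le e^{c/\varepsilon^2}),$$

$$N_{\rm ran}(3,m)\le C\varepsilon^{-2}\qquad(m\ge e^{C/\varepsilon^2}).$$

*The lower bounds remain true for every $k$ with $3\le k\le m$. They also remain true if the right-hand side of (1.2) is lowered by $\sigma_0/2$.*

*Proof:* The upper bounds are theorems 2.1 and 2.2. For the lower bounds, apply theorem 5.1 with $\sigma=\sigma_0/2$. For small $\varepsilon$, three vectors with $\|x_i\pm x_j\|\ge\sqrt\varepsilon/20$ cannot all lie within $C\varepsilon$ of $\{\pm e_1,\pm e_2\}$. Hence, in any solution of the problem, the vector farthest from this set is new.

Recall the critical values considered in [10],

$$\gamma_j=\sup_K\min_{x\in K}g(x),$$

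where $K$ runs through the compact symmetric subsets of $S$ of order (genus) at least $j$.

COROLLARY 5.2: *Under the assumptions of theorem 5.1 with $\sigma=\sigma_0/2$, and with $\varepsilon_0$ decreased if necessary, assertions (i) and (ii) also hold for the following task: to find an $\varepsilon$-critical vector $x$ with $|g(x)-\gamma_j|\le\sigma_0/2$ for at least one $j\in\{3,\dots,m\}$.*

*Proof:* The sphere $L\cap S$ has order $m$, so $\gamma_j\ge\frac14+\sigma_0$ for $j\le m$. A set of order at least 3 meets the subspace $\{y=0\}$, and $f\le1$ there. Thus $\gamma_j\le\frac14+1/(4C_0)$ for $j\ge3$. On the other hand, $g(e_i)\ge\frac14+2/(4C_0)$ and $\sigma_0\le1/(4C_0)$. A vector as in the statement is therefore at distance at least $1/(8C_0)$ from $\pm e_1$ and $\pm e_2$, and so it is new.

When $H=H_0$, the functionals of theorem 5.1 satisfy $g\ge\frac14$ on all of $S$. The level condition in that theorem then discards only vectors whose values are within $\sigma$ of the global minimum. We have not determined the cost of the finite-dimensional problem in which these vectors are accepted too.
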